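# Sharp Sample Thresholds for Independent Component Analysis of Stratified Sources With and Without an Accurate Prewhitening

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Lathauwer, De Moor and Vandewalle showed that the error of a prewhitening bounds the identification error of every algorithm built on it. We determine how many samples are needed before this error becomes the only obstacle to identification, and how many before it ceases to be an obstacle. We consider square, well-conditioned mixtures of $I$ sources and $T\approx\alpha I$ samples, with $\alpha>1$, in the limit of large $I$ followed by high signal-to-noise ratio. The sources share a known sub-Gaussian law, which is a finite mixture of atoms, bounded densities on circles and bounded densities, and has quarter-turn symmetry if it is complex. Let $\delta\in(0,1)$ be its normalized dimension, and let $\beta=\alpha(1-\delta)$. If $\beta<1/2$, identification is impossible even with a perfect prewhitening. If $1/2<\beta<1$, the minimax error vanishes if and only if the prewhitening error does. If $\beta>1$, no prewhitening is needed. The lower bounds hold for all estimators. The upper bounds use an exhaustive search.**

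***Index Terms*—Constant modulus, identification error, independent component analysis (ICA), information dimension, prewhitening, sample complexity.**

## I. Introduction

Consider a record of $T$ samples from the independent component analysis (ICA) model

$$\mathbf Y=\mathbf M\mathbf X+\sigma\mathbf N. \tag{1}$$

The $I$ rows of $\mathbf X$ are independent unit-variance sources, $\mathbf M$ is an unknown $I\times I$ mixing matrix, and $\mathbf N$ is noise. The identification problem is to estimate $\mathbf M$ up to the order and the phases of its columns.

A prewhitening-based algorithm takes a square root of an estimate $\hat{\mathbf C}$ of $\mathbf M\mathbf M^H$ and then searches for a unitary factor. An error in $\hat{\mathbf C}$ limits the quality of the separation, as shown by Cardoso [2]. It also limits the quality of the identification, as shown by De Lathauwer, De Moor and Vandewalle [1]. The bound of [1] is the error that remains when the unitary factor is chosen by someone who knows $\mathbf M$. In an experiment with two constant-modulus sources, a blind algorithm reached it at high signal-to-noise ratio (SNR).

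Two questions remain. When do the data determine the unitary factor, so that an accurate prewhitening leads to an accurate identification? And when can an algorithm that is not tied to $\hat{\mathbf C}$ repair an inaccurate one? It is often said, on the basis of a parameter count, that whitening solves half of the ICA problem [3], [4]. However, the count does not exclude distant solutions or an unlimited amplification of the noise.

We answer both questions for large mixtures of *stratified* sources with a known common law. This class, defined in Section II, contains sparse, clipped and constant-modulus signals. Let $T/I\to\alpha>1$, let $\delta$ be the normalized dimension of the source law, and let $\tau$ be the accuracy of $\hat{\mathbf C}$. For well-conditioned mixtures, Theorems 4 and 7 give the following picture at high SNR.

| $\beta=\alpha(1-\delta)$ | Minimax identification error | Role of the bound of [1] |
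|---|---|---|
| $\beta<1/2$ | at least $c>0$, even for $\tau=0$ | it can be zero while the error is not |
| $1/2<\beta<1$ | at least $c\min(\tau,1)$; vanishes as $\tau\to0$ | its worst-case order binds all algorithms |
| $\beta>1$ | vanishes for every $\tau$ | it can be reached, and also beaten |

An accurate prewhitening therefore lowers the critical number of samples per source from $1/(1-\delta)$ to the larger of $1$ and $1/(2(1-\delta))$. For $\delta\geqslant1/2$ this is exactly a factor of two.

Auddy and Yuan [5] showed that the sample complexity of ICA is linear in $I$, without sharp constants. For sparse sources, Cohen and Gillis [6] proved noiseless uniqueness from $O(I)$ samples. For constant-modulus sources, see [7], [8]. The value $1/(1-\delta)$ for sparse sources and an unconstrained mixture was predicted by the replica method [9], [10], and it parallels the role of the information dimension in compressed sensing [11]. We prove it here because the comparison requires it. Our main contribution is the threshold $\beta=1/2$, together with the regime between the two thresholds. We know of no earlier sharp, noise-stable threshold for the unitary step of ICA.

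The difficulty in that regime is that each source supplies fewer equations than its demixing vector has unknowns. The sources must therefore be found jointly. Our proof uses Bézout's theorem to turn an estimate of one Jacobian determinant into a global count of approximate solutions. The same count gives the lower and the upper bounds.

Section II describes the setting. Section III derives the count and the lower bounds. Section IV shows that the thresholds are attained, and Section V gives examples. Two auxiliary lemmas are proved in the Appendix.

### A. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and is identified with $\mathbb R^k$, where $k=1$ or $2$. "Unitary" means orthogonal when $k=1$. Matrices are bold capitals, and $\mathbf{Id}$ is the identity. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1$ for the sum of the moduli of the real coordinates. Dimensions, derivatives and adjoints of linear maps are taken over $\mathbb R$. The Wasserstein distances are $W_1$ and $W_2$, and $a_+=\max(a,0)$.

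The positive constants $C$ and $c$ may change from line to line. They depend only on the source law and on the parameters $\alpha$ and $\kappa$. In particular, they do not depend on the scales $\sigma,\tau,\varepsilon,\rho,r$. These scales stay fixed as $I\to\infty$, and estimates are claimed for sufficiently large $I$. Factors such as $\varepsilon^{o(I^2)}$ can therefore be absorbed in $e^{CI^2}$. "With high probability" means with probability tending to one.

## II. ICA With a Prewhitening of Given Accuracy

We call a law $\mu$ on $\mathbb K$ *stratified* if it is a finite mixture of components of the following types. Each component has a *carrier*, given by equations $f(x)=0$.

1. A point mass at $x_0$. Here $f(x)=x-x_0$, which gives $k$ equations.
2. For $\mathbb K=\mathbb C$, a law with bounded arc-length density on a circle. Here $f(x)=(|x-x_0|^2-r_0^2)/(2r_0)$, which gives one equation.
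3. A law with bounded density on $\mathbb K$. There is no equation.

Let $k\delta$ be the mean dimension of the carrier. This is the information dimension of $\mu$.

The following assumptions hold throughout the paper.

- The entries of $\mathbf X$ are independent, with a known stratified law $\mu$ such that $0<\delta<1$.
- The law $\mu$ is sub-Gaussian, with mean zero and variance one. If $\mathbb K=\mathbb C$, it is invariant under multiplication by $\sqrt{-1}$.
- The entries of $\mathbf N$ are independent standard Gaussian variables in $\mathbb K$, independent of $\mathbf X$.
- The matrix $\mathbf M$ belongs to the set $\mathcal M$ of matrices with singular values in $[1/\kappa,\kappa]$, where $\kappa>1$.
- We have $T/I\to\alpha>1$. We put $\beta=\alpha(1-\delta)$.

The last condition is natural: if $T<I$, the data do not depend on how $\mathbf M$ acts on the orthogonal complement of the columns of $\mathbf X$.

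Besides $\mathbf Y$, the estimator receives a deterministic Hermitian matrix $\hat{\mathbf C}$, with eigenvalues in $[\kappa^{-2},\kappa^2]$, such that

$$\|\hat{\mathbf C}-\mathbf M\mathbf M^H\|\leqslant\tau\sqrt I. \tag{2}$$

Thus $\tau=0$ is a perfect prewhitening, and $\tau=\infty$ gives no information. The error and the minimax risk are

$$\operatorname{err}(\hat{\mathbf M})=\min_{\boldsymbol\Pi}\frac{\|\hat{\mathbf M}\boldsymbol\Pi-\mathbf M\|}{\sqrt I},\qquad \mathcal R_I(\sigma,\tau)=\inf_{\hat{\mathbf M}}\ \sup_{\mathbf M,\hat{\mathbf C}}E\{\operatorname{err}(\hat{\mathbf M})\}. \tag{3}$$

Here $\boldsymbol\Pi$ ranges over the permutation matrices with unit-modulus nonzero entries. The infimum is over all functions of $(\mathbf Y,\hat{\mathbf C})$, prewhitening-based or not.

The bound of [1, Theorem 2] states that estimators of the form $\hat{\mathbf C}^{1/2}\mathbf Q^H$, with $\mathbf Q$ unitary, have error at least

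$$\mathcal B=\min_{\mathbf Q}\frac{\|\mathbf M-\hat{\mathbf C}^{1/2}\mathbf Q^H\|}{\sqrt I}. \tag{4}$$

The quantity $\sqrt I\,\mathcal B$ lies between $1/(2\kappa)$ and $\kappa/2$ times $\|\hat{\mathbf C}-\mathbf M\mathbf M^H\|$. Hence, for $\tau\leqslant1$, the worst-case value of the bound is of order $\tau$.

We attach to each entry of $\mathbf X$ the *label* of the component from which it was drawn. There are at most $e^{CI^2}$ label arrays $\omega$. A *labelled array* $(\mathbf X,\omega)$ is any matrix whose entries lie on the carriers named by $\omega$. Let $f_\omega$ stack the equations of all entries, and let $m(\omega)$ be their number.

At a point of its carrier, $f'$ has orthonormal rows. Therefore $D_{it}=f'(x_{it})^Tf'(x_{it})$ is the $k\times k$ projector on the normal space. Let $\mathcal D$ be the projector on $\mathbb K^{I\times T}$ with diagonal blocks $D_{it}$. Almost surely $x_{it}$ determines its carrier, so $D_{it}$ follows the quarter-turn symmetry of $\mu$. In particular, $E\{D_{it}\}=(1-\delta)\mathbf{Id}$.

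We need two elementary estimates. Let $0<\varepsilon,r\leqslant1$, let $\mathbf X_0$ be arbitrary, and let $K$ be a constant, on which $C$ may depend. Then

$$P\{\text{the labels are }\omega,\ \|\mathbf X-\mathbf X_0\|\leqslant K\varepsilon I\}\leqslant e^{CI^2}\varepsilon^{kIT-m(\omega)}, \tag{5}$$

$$\operatorname{vol}\{\mathbf Y:\|\mathbf Y\|\leqslant KI,\ \operatorname{dist}(\mathbf Y,\{f_\omega=0\})\leqslant KrI\}\leqslant e^{CI^2}r^{m(\omega)}. \tag{6}$$

Indeed, a component with a $j$-dimensional carrier satisfies

$$E\{e^{-|x-x_0|^2/\varepsilon^2}\}\leqslant C\varepsilon^j,\qquad\int e^{-\operatorname{dist}(y,\text{carrier})^2/r^2-|y|^2}\,dy\leqslant Cr^{k-j}.$$

Multiplying over the entries and applying Markov's inequality gives (5) and (6).

We also use standard facts on matrices with independent, identically distributed, centered sub-Gaussian entries [12], [13]. All moments of $\|\mathbf X\|_2/\sqrt I$ are bounded. With high probability the largest singular value is at most $C\sqrt I$ and, since $\alpha>1$, the smallest is at least $c\sqrt I$. We fix a constant $L\geqslant4\kappa^2$ such that, for $\sigma\leqslant1$, with high probability

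$$\|\mathbf X\|_2\leqslant L\sqrt I,\qquad\|\mathbf Y\|_2\leqslant L\sqrt I,\qquad\kappa\|\mathbf N\|\leqslant LI. \tag{7}$$

## III. Lower Bounds on the Identification Error

For a linear map $\mathcal A$ on $\mathbb R^p$ and $\lambda\geqslant1$, define

$$\Delta_\lambda(\mathcal A)=\det(\mathbf{Id}+\lambda^2\mathcal A^*\mathcal A)^{1/2}.$$

The function $s\mapsto\frac12\log(1+\lambda^2s^2)$ is $\lambda$-Lipschitz. Mirsky's inequality for singular values therefore gives

$$|\log\Delta_\lambda(\mathcal A)-\log\Delta_\lambda(\mathcal A')|\leqslant\lambda\sqrt p\,\|\mathcal A-\mathcal A'\|. \tag{8}$$

Our first lemma is deterministic. It is in the spirit of the Vitushkin and Yomdin estimates for semialgebraic sets [14], with control of the dependence on the dimension.

*Lemma 1:* Let $F:\mathbb R^p\to\mathbb R^q$, with $p,q\leqslant KI^2$, have polynomial components of degree at most two. Assume that $\|F'(w)-F'(w')\|\leqslant K\|w-w'\|$ for all $w,w'$. Let $0<\varepsilon\leqslant\rho\leqslant1$ and $\lambda=\rho/\varepsilon$. Let $\mathcal S$ be a set of diameter at most $K\rho I$ on which

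$$\|F(w)\|_1\leqslant K\varepsilon I^2,\qquad\|F'(w)\|\leqslant KI,\qquad\Delta_\lambda(F'(w))\geqslant\Delta.$$

Then a subset of $\mathcal S$ with mutual distances greater than $\varepsilon\sqrt p$ has at most $e^{CI^2}\lambda^p/\Delta$ points, where $C$ depends only on $K$.

*Proof:* See the Appendix. ∎

We treat two problems together. For $\theta=1$, let $\mathcal E_\theta$ be the space of all $I\times I$ matrices. For $\theta=1/2$, let it be the space of skew-Hermitian matrices, which are the perturbations that a prewhitening leaves free. Its dimension $p_\theta$ satisfies $\theta kI^2-I\leqslant p_\theta\leqslant\theta kI^2$. Define

$$\mathcal A:\mathcal E_\theta\to\mathbb K^{I\times T},\qquad\mathcal A\mathbf E=\mathbf E\mathbf X/\sqrt I.$$

The map $\mathcal D\mathcal A$ measures how a perturbation moves the sources off their carriers. The next lemma says that it has maximal rank in a quantitative sense.

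*Lemma 2:* Let $\beta\neq\theta$. There is a constant $C_1$ such that, for every fixed $\lambda\geqslant1$, with high probability

$$\Delta_\lambda(\mathcal D\mathcal A)\geqslant e^{-C_1I^2}\lambda^{kI^2\min(\theta,\beta)}. \tag{9}$$

*Proof:* See the Appendix. ∎

Fix $0<\varepsilon\leqslant\rho\leqslant1$ and $\lambda=\rho/\varepsilon$. Call a labelled array *regular* if it satisfies (9) and

$$\|\mathbf X\|_2\leqslant L\sqrt I,\qquad|m(\omega)-(1-\delta)kIT|\leqslant I^{3/2}.$$

The true array is regular with high probability.

Given $(\mathbf Y,\hat{\mathbf C})$, call $\mathbf W\in\mathcal M$ *compatible* if $\|\mathbf W\mathbf Y-\mathbf X\|\leqslant L\varepsilon I$ for some regular array $(\mathbf X,\omega)$. When $\theta=1/2$, we also require

$$\|\mathbf W\hat{\mathbf C}\mathbf W^H-\mathbf{Id}\|\leqslant L\varepsilon\sqrt I.$$

By (2) and (7), $\mathbf M^{-1}$ is compatible with high probability, provided that $\sigma\leqslant\varepsilon$ and, when $\theta=1/2$, $\tau\leqslant\varepsilon$.

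*Lemma 3:* Let $\beta\neq\theta$ and $\|\mathbf Y\|_2\leqslant L\sqrt I$. Any set of compatible matrices with diameter at most $L\rho\sqrt I$ is covered by at most

$$e^{CI^2}(\rho/\varepsilon)^{kI^2(\theta-\beta)_+} \tag{10}$$

balls of radius $2\varepsilon\sqrt I$ centered in the set.

*Proof:* There are at most $e^{CI^2}$ label arrays, so we may fix $\omega$. We apply Lemma 1 with $w=\sqrt I\,\mathbf W$, $p=kI^2$ and

$$F(w)=\Big(f_\omega(\mathbf W\mathbf Y),\ \sqrt I\,(\mathbf W\hat{\mathbf C}\mathbf W^H-\mathbf{Id})\Big).$$

The second component is omitted when $\theta=1$.

If $x$ lies on a carrier, then $\|f(v)\|_1\leqslant C(|v-x|+|v-x|^2)$. Compatibility and the Cauchy–Schwarz inequality thus give $\|F(w)\|_1\leqslant C\varepsilon I^2$. The columns of $\mathbf Y$ have norm at most $L\sqrt I$, and each $f'$ is Lipschitz. Hence

$$\|F'(w)-F'(w')\|^2\leqslant C\|(\mathbf W-\mathbf W')\mathbf Y\|^2+CI\|\mathbf W-\mathbf W'\|^2\leqslant C\|w-w'\|^2.$$

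To estimate the determinant, write the increment of $w$ as $\mathbf E\mathbf W$. This substitution changes each singular value of $F'(w)$ by a factor of at most $\kappa$. With $\mathbf V=\mathbf W\mathbf Y$ and $\mathbf G=\mathbf W\hat{\mathbf C}\mathbf W^H$, the derivative becomes

$$\mathbf E\mapsto\big(f'_\omega(\mathbf V)[\mathbf E\mathbf V/\sqrt I],\ \mathbf E\mathbf G+\mathbf G\mathbf E^H\big).$$

Let $\mathcal J$ be the same map with $\mathbf X$ and $\mathbf{Id}$ in place of $\mathbf V$ and $\mathbf G$. The squared Frobenius distance between the two maps is at most

$$C\|\mathbf V-\mathbf X\|^2+CI\|\mathbf G-\mathbf{Id}\|^2\leqslant C\varepsilon^2I^2.$$

Since $\|\mathcal J\|_2\leqslant C$, we obtain $\|F'(w)\|\leqslant CI$. By (8), we also obtain $\Delta_\lambda(F'(w))\geqslant e^{-CI^2}\Delta_\lambda(\mathcal J)$.

When $\theta=1$, we have $\Delta_\lambda(\mathcal J)=\Delta_\lambda(\mathcal D\mathcal A)$. When $\theta=1/2$, split $\mathbf E$ into its skew-Hermitian part $\mathbf E_s$ and its Hermitian part $\mathbf E_h$. Since $\|\mathbf X\|_2\leqslant L\sqrt I$,

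$$\|\mathcal J\mathbf E\|^2\geqslant c\big(\|\mathcal D\mathcal A\mathbf E_s\|^2+\|\mathbf E_h\|^2\big).$$

In both cases $\Delta_\lambda(\mathcal J)\geqslant e^{-CI^2}\lambda^{p-p_\theta}\Delta_\lambda(\mathcal D\mathcal A)$. Now use (9), and apply Lemma 1 to a maximal separated subset. ∎

*Theorem 4:* Under the assumptions of Section II, there is a constant $c>0$ such that the following hold for every fixed $\sigma>0$, however small.

1. If $\beta<1/2$, then $\liminf_I\mathcal R_I(\sigma,0)\geqslant c$.
2. If $\beta<1$, then $\liminf_I\mathcal R_I(\sigma,\tau)\geqslant c\min(\tau,1)$ for every $\tau\in(0,\infty]$.

*Proof:* Take $\hat{\mathbf C}=\mathbf{Id}$ and draw $\mathbf M$ at random.

- For part 1, let $\theta=1/2$ and $r=1$, and let $\mathbf M$ be Haar distributed on the unitary group.
- For part 2, let $\theta=1$ and $r=\min(\tau/3,1-1/\kappa)$, and let $\mathbf M$ be uniform on $\{\|\mathbf M-\mathbf{Id}\|_2\leqslant r\}$.

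In both cases $\mathbf M\in\mathcal M$ and (2) holds. Moreover, for all $\mathbf M_0$ and all $a>0$,

$$P\{\|\mathbf M-\mathbf M_0\|\leqslant a\sqrt I\}\leqslant e^{CI^2}(a/r)^{p_\theta}. \tag{11}$$

For the uniform law, (11) is a ratio of volumes. The spectral unit ball has volume at least $(c/\sqrt I)^{kI^2}$, because it contains most of the mass of a Gaussian matrix with entries of variance $1/(9I)$.

For the Haar law, each column $M_j$ is uniform, given the previous ones, on a sphere of some dimension $l_j$, where $\sum_jl_j=p_\theta$. A cap of radius $s$ on that sphere has measure at most $(Cs)^{l_j}$. The conditional mean of $\exp(-I\|M_j-M_{0,j}\|^2/a^2)$ is therefore at most $(Ca)^{l_j}$. Markov's inequality gives (11).

Let $\rho=c_1r$, where $c_1\leqslant1$ will be chosen below. We may assume $\sigma\leqslant\rho$, because adding noise cannot lower the Bayes risk. Put $\varepsilon=\sigma$. We show that every estimator satisfies

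$$P\{\operatorname{err}(\hat{\mathbf M})\leqslant\rho\}\to0.$$

With high probability, $\|\mathbf Y\|_2\leqslant L\sqrt I$ and $\mathbf Y$ lies within $CrI$ of a regular array. By (6), the set $\mathcal Y$ of such matrices has volume at most $e^{CI^2}r^{k\beta I^2}$.

For a fixed $\mathbf Y\in\mathcal Y$, let $\mathcal Z(\mathbf Y)$ be the set of triples $(\mathbf M,\mathbf X,\omega)$ in the support of the prior such that:

- the array $(\mathbf X,\omega)$ is regular;
- $\|\mathbf M^{-1}\mathbf Y-\mathbf X\|\leqslant L\sigma I$;
- the estimate $\hat{\mathbf M}(\mathbf Y)$ has error at most $\rho$.

The density of $\sigma\mathbf N$ is at most $\sigma^{-kIT}$. By Fubini's theorem,

$$P\{\operatorname{err}(\hat{\mathbf M})\leqslant\rho\}\leqslant o(1)+\sigma^{-kIT}\int_{\mathcal Y}P\{(\mathbf M,\mathbf X,\omega)\in\mathcal Z(\mathbf Y)\}\,d\mathbf Y, \tag{12}$$

where the probability in the integral is taken under the prior.

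By discretizing the phases of $\boldsymbol\Pi$, we place the matrices $\mathbf M$ that occur in $\mathcal Z(\mathbf Y)$ in $I!\,(C/\rho)^I=e^{o(I^2)}$ balls of radius $2\rho\sqrt I$. Their inverses are compatible, and inversion is $\kappa^2$-Lipschitz on $\mathcal M$. By Lemma 3, $\mathbf M^{-1}$ is within $2\sigma\sqrt I$ of one of at most $e^{CI^2}(\rho/\sigma)^{k(\theta-\beta)I^2}$ matrices $\mathbf W\in\mathcal M$.

For such a $\mathbf W$, we have $\|\mathbf M-\mathbf W^{-1}\|\leqslant C\sigma\sqrt I$ and $\|\mathbf X-\mathbf W\mathbf Y\|\leqslant C\sigma I$. By (5), (11), regularity and the independence of $\mathbf M$ and $\mathbf X$, this has probability at most

$$e^{CI^2}(\sigma/r)^{k\theta I^2}\sigma^{k\alpha\delta I^2}.$$

The last term of (12) is thus at most

$$e^{CI^2}\Big[\sigma^{-\alpha}\,r^{\beta}\,(\rho/\sigma)^{\theta-\beta}\,(\sigma/r)^{\theta}\,\sigma^{\alpha\delta}\Big]^{kI^2}=e^{CI^2}c_1^{\,k(\theta-\beta)I^2}.$$

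The powers of $\sigma$ cancel because $\beta=\alpha-\alpha\delta$. Since $\theta>\beta$, the bound tends to zero for a sufficiently small $c_1$ that does not depend on $\sigma$ or $\tau$. ∎

The bound (4) applies to algorithms that adopt $\hat{\mathbf C}$ as their covariance estimate. Part 2 shows that, for $\beta<1$, giving up this restriction cannot improve on its worst-case order. Part 1 describes an obstruction that (4) does not detect: the bound is zero, but the unitary factor cannot be found.

## IV. Attaining the Thresholds

When $\beta>\theta$, the count (10) does not depend on $\varepsilon$. The data then supply a list of $e^{CI^2}$ candidates, one of which is accurate to order $\varepsilon$. We select a candidate by means of a small part of the record that has been set aside.

Let that part have $T_2$ samples, with $T_2/I\to\alpha_2>0$. Constants may now also depend on $\alpha_2$. For an $I\times T_2$ matrix $\mathbf V$ whose rows have empirical laws $\nu_1,\dots,\nu_I$, define the score

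$$S(\mathbf V)=\Big(\frac1I\sum_iW_2(\nu_i,\mu)^2\Big)^{1/2}.$$

It satisfies

$$|S(\mathbf V)-S(\mathbf V')|\leqslant\|\mathbf V-\mathbf V'\|/\sqrt{IT_2}. \tag{13}$$

Write $\mathbf B^\zeta$ for the matrix obtained from $\mathbf B$ by keeping only the entries of modulus at most $\zeta$.

*Lemma 5:* Let $\mathbf X$ be an $I\times T_2$ source array, and let $K,\eta>0$. There are constants $\zeta,c_\eta,C_\eta>0$ and an event $\mathcal G$ of high probability with the following property. For every fixed $\varepsilon\in(0,1]$ and every deterministic $\mathbf B$ with $\|\mathbf B\|_2\leqslant\kappa^2$ and $\|\mathbf B^\zeta\|\geqslant\eta\sqrt I$,

$$P\{\mathcal G,\ S(\mathbf B\mathbf X)\leqslant K\varepsilon\}\leqslant e^{C_\eta I^2}\varepsilon^{c_\eta I^2}.$$

*Proof:* Let $D^\perp_{jt}=\mathbf{Id}-D_{jt}$. Each of the $k^2$ coordinates of $D_{jt}^\perp-\delta\,\mathbf{Id}$ defines an $I\times T_2$ matrix with independent, bounded, centered entries. Let $\mathcal G$ be the event that these matrices and $\mathbf X$ have spectral norm at most $C\sqrt I$.

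By the law of large numbers, there is a labelled sequence of length $T_2$ that has at least $(1-\delta)kT_2/2$ equations and whose empirical law is within $\varepsilon$ of $\mu$ in $W_2$. Suppose that $S(\mathbf B\mathbf X)\leqslant K\varepsilon$, and match this sequence optimally to each row of $\mathbf B\mathbf X$. This gives a labelled array $(\mathbf X',\omega')$ with $\|\mathbf B\mathbf X-\mathbf X'\|\leqslant C\varepsilon I$ and with at least $cI$ equations in each row. Let $\mathcal D'$ be its normal projector.

Fix $\omega$ and $\omega'$, and consider the quadratic map

$$F(\mathbf X)=\big(f_\omega(\mathbf X),\,f_{\omega'}(\mathbf B\mathbf X)\big).$$

Its derivative is Lipschitz in the sense of Lemma 1. At the points under consideration, $\|F\|_1\leqslant C\varepsilon I^2$, and $F'$ is within Frobenius distance $C\varepsilon I$ of the map

$$\mathcal J\mathbf U=\big(f'_\omega(\mathbf X)[\mathbf U],\,f'_{\omega'}(\mathbf X')[\mathbf B\mathbf U]\big).$$

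This map has bounded spectral norm, and

$$\|\mathcal J\mathbf U\|^2\geqslant c\big(\|\mathcal D\mathbf U\|^2+\|\mathcal D'\mathbf B\mathcal D^\perp\mathbf U\|^2\big). \tag{14}$$

View each entry $b_{ij}$ as a real $k\times k$ matrix. Then

$$\|\mathcal D'\mathbf B\mathcal D^\perp\|^2=\sum_{i,j,t}\operatorname{trace}\big(D'_{it}\,b_{ij}\,D^\perp_{jt}\,b_{ij}^T\big).$$

All terms are nonnegative, and we keep those with $|b_{ij}|\leqslant\zeta$. If $D^\perp_{jt}$ is replaced by its mean $\delta\,\mathbf{Id}$, their sum is at least $cI\|\mathbf B^\zeta\|^2\geqslant c\eta^2I^2$.

The error of this replacement is a sum of at most $k^4$ inner products $\langle\mathbf P,\mathbf R\mathbf Z\rangle$. Here $\mathbf P$ collects one coordinate of the $D'_{it}$, the entries of $\mathbf R$ are bounded by $\zeta|b_{ij}|$, and $\mathbf Z$ is one of the centered matrices in the definition of $\mathcal G$. On $\mathcal G$, each inner product is at most

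$$\|\mathbf P\|\,\|\mathbf R\|\,\|\mathbf Z\|_2\leqslant C\zeta I^2.$$

Take $\zeta$ to be a small multiple of $\eta^2$. Then $\|\mathcal D'\mathbf B\mathcal D^\perp\|^2\geqslant c\eta^2I^2$. This map has spectral norm at most $\kappa^2$ and rank at most $CI^2$. Hence at least $c_\eta I^2$ of its singular values exceed $c_\eta$.

By (8) and (14),

$$\Delta_{1/\varepsilon}(F'(\mathbf X))\geqslant e^{-C_\eta I^2}\varepsilon^{-m(\omega)-c_\eta I^2}.$$

Lemma 1 with $\rho=1$ covers the arrays in question by $e^{C_\eta I^2}\varepsilon^{-kIT_2+m(\omega)+c_\eta I^2}$ balls of radius $C\varepsilon I$. Apply (5), with $T_2$ in place of $T$, to each ball, and sum over $\omega$ and $\omega'$. ∎

Lemma 5 eliminates candidates that mix many sources. The next lemma deals with those that mix only a few. It is a form of the classical characterization of the Gaussian law, proved with the Fourier metric of [15].

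*Lemma 6:* For every $\eta'>0$ there is an $\eta''>0$ with the following property. Let $B$ be a vector of any length with $\|B\|\leqslant\kappa^2$, and let the $x_j$ be independent with law $\mu$. If the law of $\sum_jb_jx_j$ is within $\eta''$ of $\mu$ in $W_1$, then $B$ is within $\eta'$ of a unit-modulus multiple of a coordinate vector.

*Proof:* Take a sequence of vectors for which the $W_1$ distance tends to zero. The fourth moments of the sums are bounded, so $\|B\|\to1$. We may therefore normalize to $\|B\|=1$.

Let $\varphi$ and $\varphi_0$ be the characteristic functions of $\mu$ and of the standard Gaussian law on $\mathbb K$, and put

$$\Phi=\sup_{z\neq0}\frac{|\varphi(z)-\varphi_0(z)|}{|z|^3}.$$

The two laws have the same moments up to order two, so $\Phi<\infty$. Since $\delta<1$, we have $\Phi>0$. Telescoping gives

$$\Big|\prod_j\varphi(\bar b_jz)-\varphi_0(z)\Big|\leqslant\Phi|z|^3\sum_j|b_j|^3\leqslant\Phi|z|^3\max_j|b_j|.$$

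The left side converges to $|\varphi(z)-\varphi_0(z)|$ for each $z$. Hence $\max_j|b_j|\to1$. ∎

*Theorem 7:* Under the assumptions of Section II, the following hold.

1. If $\beta>1/2$, then $\lim_{\sigma,\tau\to0}\limsup_I\mathcal R_I(\sigma,\tau)=0$.
2. If $\beta>1$, then $\lim_{\sigma\to0}\limsup_I\mathcal R_I(\sigma,\infty)=0$.

*Proof:* Take $\theta=1/2$ in part 1 and $\theta=1$ in part 2. Split the record into two parts $\mathbf Y_1,\mathbf Y_2$ of lengths $T_1,T_2$, in such a way that

$$T_1/I\to\alpha_1>1,\qquad\alpha_1(1-\delta)>\theta,\qquad T_2/I\to\alpha_2>0.$$

Let $\eta>0$ be small. We will choose $\varepsilon\leqslant\eta$ below. Assume that $\sigma\leqslant\varepsilon$ and, in part 1, that $\tau\leqslant\varepsilon$.

Apply Lemma 3 to $\mathbf Y_1$ with $\rho=1$. It gives a list of at most $e^{C_2I^2}$ matrices in $\mathcal M$, where $C_2$ does not depend on $\varepsilon$. With high probability, one of them is within $2\varepsilon\sqrt I$ of $\mathbf M^{-1}$. (If $\|\mathbf Y_1\|_2>L\sqrt I$ or no matrix is compatible, we use the list $\{\mathbf{Id}\}$.) Let $\hat{\mathbf W}$ minimize $S(\mathbf W\mathbf Y_2)$ over the list, and put

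$$\hat{\mathbf M}=\hat{\mathbf W}^{-1},\qquad\mathbf B=\hat{\mathbf W}\mathbf M.$$

The singular values of $\mathbf B$ lie in $[\kappa^{-2},\kappa^2]$.

We have $S(\mathbf X_2)\to0$ in probability. By (13) and the minimality of $\hat{\mathbf W}$, with high probability $S(\mathbf B\mathbf X_2)\leqslant K\varepsilon$ for a constant $K$.

The list is independent of $\mathbf X_2$. Choose $\varepsilon$ so small that $C_2+C_\eta+c_\eta\log\varepsilon<0$. Lemma 5 and a union bound over the list show that, with high probability,

$$\|\mathbf B^\zeta\|<\eta\sqrt I.$$

Let $\mathbf B'=\mathbf B-\mathbf B^\zeta$. By (13), $S(\mathbf B'\mathbf X_2)\leqslant C\eta$. Each row of $\mathbf B'$ has at most $l=\lceil\kappa^4/\zeta^2\rceil$ nonzero entries, and $l$ does not depend on $I$.

For sub-Gaussian laws on a fixed space $\mathbb K^l$, the probability that the empirical law deviates by a fixed amount in $W_1$ is exponentially small in the sample size [16]. There are at most $I^l$ sets of $l$ sources. Hence, with high probability, the empirical law of every row of $\mathbf B'\mathbf X_2$ is within $\eta$, in $W_1$, of the law of $\sum_jb'_{ij}x_j$.

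By Markov's inequality, all but $C\sqrt\eta\,I$ rows have two properties. The law of $\sum_jb'_{ij}x_j$ is within $\sqrt\eta$ of $\mu$ in $W_1$, and the corresponding row of $\mathbf B^\zeta$ has norm at most $\sqrt\eta$. By Lemma 6, these rows of $\mathbf B$ are within $\eta'$ of unit-modulus multiples of coordinate vectors, where $\eta'\to0$ as $\eta\to0$.

If $2\eta'<\kappa^{-2}$, these coordinate vectors are distinct. Otherwise a combination of two rows would violate the lower bound on the singular values of $\mathbf B$. We complete them to a matrix $\boldsymbol\Pi$ and obtain

$$\|\mathbf B-\boldsymbol\Pi\|^2\leqslant(\eta'^2+C\sqrt\eta)I.$$

Finally, $\hat{\mathbf M}\boldsymbol\Pi-\mathbf M=\hat{\mathbf M}(\boldsymbol\Pi-\mathbf B)$. With high probability, therefore,

$$\operatorname{err}(\hat{\mathbf M})\leqslant\kappa(\eta'^2+C\sqrt\eta)^{1/2}.$$

All probability estimates are uniform in $(\mathbf M,\hat{\mathbf C})$, and the error never exceeds $2\kappa$. Letting $\eta\to0$ completes the proof. ∎

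The estimator can be made prewhitening-based. Choose the unitary $\hat{\mathbf Q}$ that minimizes $\|\hat{\mathbf M}-\hat{\mathbf C}^{1/2}\hat{\mathbf Q}^H\|$. The triangle inequality gives

$$\mathcal B\leqslant\operatorname{err}(\hat{\mathbf C}^{1/2}\hat{\mathbf Q}^H)\leqslant\mathcal B+2\operatorname{err}(\hat{\mathbf M}). \tag{15}$$

This holds for every positive definite $\hat{\mathbf C}$, including the sample covariance. For $\beta>1$, the bound of [1] is thus reached at high SNR up to a vanishing excess, whatever the prewhitening. For $1/2<\beta<1$, a prewhitening-based algorithm has vanishing error as $\sigma,\tau\to0$.

In [1], the bound is split into a contribution of the eigenvectors of the covariance and a contribution of its eigenvalues. For the thresholds, the whole gain comes from the eigenvectors.

*Corollary 8:* Under the assumptions of Section II, the following hold.

1. Part 1 of Theorem 7 remains true if the estimator is given only an eigenmatrix of $\hat{\mathbf C}$, and not its eigenvalues.
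2. Theorem 4 remains true if the estimator is also given side information that takes $e^{o(I^2)}$ values. An example is the list of all eigenvalues of $\mathbf M\mathbf M^H$, each to $\sqrt I$ decimal digits.

*Proof:* For part 1, let the eigenvalues range over a grid of $(C/\varepsilon)^I$ points, and take the union of the resulting lists. Its size is still at most $e^{CI^2}$. For part 2, form the estimate for each value of the side information. This multiplies the number of balls that cover $\mathcal Z(\mathbf Y)$ by $e^{o(I^2)}$. ∎

## V. Examples

The following table gives the critical values of $\alpha=T/I$, within the range $\alpha>1$. They are computed from Theorems 4 and 7.

| Source law, scaled to unit variance | $\delta$ | No prewhitening supplied | Accurate prewhitening |
|---|---|---|---|
| Uniform on the unit circle | 0.5 | 2 | 1 |
| Bernoulli–Gaussian, 25% active | 0.25 | 4/3 | 1 |
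| Bernoulli–Gaussian, 80% active | 0.8 | 5 | 2.5 |
| Real Gaussian, 5% of samples clipped symmetrically | 0.95 | 20 | 10 |

The first row is the source law used in the experiment of [1]. A large array of such sources needs two samples per source on its own. Once the signal covariance is accurately known, any ratio above one suffices. This is the same ratio that would be needed if the source signals themselves were known.

The sample covariance of the same record cannot provide this gain, since it is a function of $\mathbf Y$ and is already covered by the case $\tau=\infty$. The gain arises when the covariance comes from a calibration, or from a long earlier record of which only the second-order statistics were kept.

## VI. Conclusion

For square, well-conditioned mixtures of stratified sources with a known common law and $T/I\to\alpha>1$, we have located two high-SNR thresholds. The unitary factor becomes identifiable at $\alpha(1-\delta)=1/2$, and the whole mixing matrix at $\alpha(1-\delta)=1$. Between them, no algorithm can compensate for a worst-case prewhitening error, while a vanishing prewhitening error allows a vanishing identification error.

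Several questions remain open. We have not treated the two boundary values, and the lower bounds assume $\sigma>0$. In the intermediate regime we have proved that the error vanishes with $\sigma$ and $\tau$, but not that it does so linearly. The proof does not cover fractal source laws, and it does not provide a polynomial-time algorithm.

## Appendix: Counting and Spectral Estimates

*Proof of Lemma 1:* Let $n$ be the number of points in a finite separated subset. The cubes of side $\varepsilon$ centered at these points are disjoint. Let $w$ be one of the points, let $h$ be uniform on $[-\varepsilon/2,\varepsilon/2]^p$, and write

$$F_j(w+h)=F_j(w)+F_j'(w)h+\tfrac12h^T\mathbf A_jh.$$

Applying the Lipschitz hypothesis to the coordinate directions gives $\sum_j\|\mathbf A_j\|^2\leqslant K^2p$. Let $z_j=E\{\frac12h^T\mathbf A_jh\}$, which does not depend on $w$. We have

$$E\|F'(w)h\|^2\leqslant\varepsilon^2K^2I^2,\qquad\sum_j\operatorname{var}\{h^T\mathbf A_jh\}\leqslant C\varepsilon^4I^2.$$

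It follows that $E\|F(w+h)-z\|_1\leqslant C\varepsilon I^2$. By Markov's inequality, $\|F-z\|_1\leqslant2C\varepsilon I^2$ on at least half of each cube. Let $\Omega$ be the union of these parts of the cubes.

By (8) and $\lambda\varepsilon\leqslant1$, we have $\Delta_\lambda(F')\geqslant e^{-CI^2}\Delta$ on $\Omega$. Thus

$$\tfrac12\,n\,\varepsilon^pe^{-CI^2}\Delta\leqslant\int_\Omega\Delta_\lambda(F'(w))\,dw. \tag{16}$$

By the Cauchy–Binet formula,

$$\Delta_\lambda(F')\leqslant\sum_{U,V}\lambda^{|U|}\,|\det F'_{U,V}|.$$

The sum is over the at most $2^{p+q}$ pairs consisting of a row set $U$ and a column set $V$ of equal size.

Fix such a pair, of size $j$, and fix the coordinates of $w$ outside $V$. By Bézout's theorem, a system of $j$ equations of degree at most two in $j$ unknowns has at most $2^j$ nonsingular solutions. The area formula therefore bounds the integral of $|\det F'_{U,V}|$ over the slice of $\Omega$ by $2^j$ times the volume of its image under $F_U$.

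That image lies in an $\ell_1$ ball of radius $C\varepsilon I^2$. The volume of this ball is $(2C\varepsilon I^2)^j/j!$, which is at most $\varepsilon^je^{2CI^2}$. Similarly, the other $p-j$ coordinates lie in an $\ell_1$ ball of radius $C\rho I^2$, whose volume is at most $\rho^{p-j}e^{2CI^2}$.

Each pair thus contributes at most $e^{CI^2}\lambda^j\varepsilon^j\rho^{p-j}=e^{CI^2}\rho^p$ to the right side of (16). This proves the lemma. ∎

*Proof of Lemma 2:* We use the leave-one-out method of random matrix theory [17]. Some care is needed, because $\mathcal A$ and $\mathcal D$ are built from the same variables.

Put $s=\lambda^{-2}$ and $m=m(\omega)$. We have $m/(kI^2)\to\beta$ in probability. For a position $u=(i,t)$, let $\mathcal A_u\mathbf E$ be entry $u$ of $\mathcal A\mathbf E$. Define

$$\mathcal H=\sum_u\mathcal A_u^*D_u\mathcal A_u,\qquad\Gamma_u=\mathcal A_u\big(s\,\mathbf{Id}+\mathcal H-\mathcal A_u^*D_u\mathcal A_u\big)^{-1}\mathcal A_u^*.$$

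The $k\times k$ matrices $\Gamma_u$ are identically distributed, by the symmetry under row and column permutations. They are bounded by $L^2/s$ when (7) holds.

*Step 1: Concentration.* We claim that there are deterministic numbers $g=g(I,s)\geqslant0$ such that $\Gamma_u-g\,\mathbf{Id}\to0$ in probability.

Fix $u$, and set $x_u$ and $D_u$ to zero. The matrix $\Gamma_u$ does not involve $D_u$, and $\mathcal A$ changes by at most $|x_u|/\sqrt I$ in spectral norm. Hence $\Gamma_u$ changes by $o(1)$ in probability.

With high probability the spectrum of $\mathcal H$ lies in a fixed interval, on which $y\mapsto(s+y)^{-1}$ is a uniform limit of polynomials. It therefore suffices to show, for each fixed $l$, that the $(u,u)$ block of

$$\mathcal A(\mathcal A^*\mathcal D\mathcal A)^l\mathcal A^* \tag{17}$$

has a scalar mean and vanishing variance. We can then take $g$ to be a median of $\operatorname{trace}(\Gamma_u)/k$. Constants in this step may depend on $l$.

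For $k=1$ the mean is trivially scalar. For $k=2$, multiply the row of $\mathbf X$ that contains $u$ by $\sqrt{-1}$. This preserves the law of $\mathbf X$, and conjugation by the corresponding diagonal unitary matrix preserves $\mathcal E_\theta$. The block is conjugated by a quarter turn. Its mean is symmetric and commutes with that rotation, so it is scalar.

For the variance we use the Efron–Stein inequality. Resample the entry $v=(i,t)\neq u$, and mark the resampled quantities by a tilde. By telescoping, the change in an entry of the block is a sum of boundedly many terms

$$\langle\xi,(\mathcal F-\tilde{\mathcal F})\tilde\chi\rangle.$$

Here $\mathcal F$ is one factor of (17). The matrices $\xi$ and $\chi$ are obtained by applying the products on its left (adjointed) and on its right to unit vectors supported at $u$. They satisfy $E\|\xi\|^2\leqslant C$ and $E\|\chi\|^2\leqslant C$.

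- If $\mathcal F=\mathcal D$, the term is at most $2|\xi_v|\,|\tilde\chi_v|$.
- If $\mathcal F=\mathcal A$, it is at most $|x_v-\tilde x_v|\,\|\xi_{\cdot t}\|\,\|\tilde\chi_{\cdot i}\|/\sqrt I$, where the subscripts denote columns. The case $\mathcal F=\mathcal A^*$ is symmetric.

The coordinates of $\xi$ and $\chi$ are polynomials of bounded degree in the independent vectors $(x_v,D_v)$, which have a common law with finite moments of all orders. For such polynomials, hypercontractivity bounds the $L^6$ norm by a constant times the $L^2$ norm, independently of the number of variables [18, Sec. 3]. By Minkowski's inequality, the same is true for the Euclidean norm of a vector of such polynomials.

By Hölder's inequality, the second moments of the two kinds of terms are therefore at most

$$C\,E|\xi_v|^2\,E|\chi_v|^2\qquad\text{and}\qquad\frac CI\,E\|\xi_{\cdot t}\|^2\,E\|\chi_{\cdot i}\|^2.$$

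The second expression sums over $v$ to $O(1/I)$. For the first, note that each $v\neq u$ has an orbit of at least $I-1$ positions under the row and column permutations that fix $u$. Hence $E|\xi_v|^2\leqslant C/(I-1)$, and this sum is also $O(1/I)$. The claim follows.

*Step 2: The determinant.* Let $\mathcal Q=(s\,\mathbf{Id}+\mathcal H)^{-1}$. The matrix inversion lemma gives

$$\mathcal A_u\mathcal Q\mathcal A_u^*=\Gamma_u(\mathbf{Id}+D_u\Gamma_u)^{-1}\preceq\Gamma_u.$$

By Step 1, the average of $\|\Gamma_u-g\,\mathbf{Id}\|$ over $u$ tends to zero in probability. Moreover, $\mathcal A^*\mathcal A\succeq c\,\mathbf{Id}$ with high probability, because $\alpha>1$. Summing over $u$, we obtain with high probability

$$\operatorname{trace}(\mathcal H\mathcal Q)=\frac{mg}{1+g}+o(I^2),\qquad\operatorname{trace}(\mathcal Q)\leqslant CgI^2+o(I^2), \tag{18}$$

where $C$ does not depend on $s$.

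Let $h_1\geqslant h_2\geqslant\cdots$ be the eigenvalues of $\mathcal H$. Its rank is at most $n=\min(p_\theta,m)$. We show that

$$\sum_{j\leqslant n}\frac1{s+h_j}\leqslant CI^2, \tag{19}$$

again with $C$ independent of $s$.

If $\beta>\theta$, then $\operatorname{trace}(\mathcal H\mathcal Q)\leqslant p_\theta$ gives $g/(1+g)\leqslant\theta/\beta+o(1)$. Hence $g\leqslant C$, and (19) follows from the second relation in (18).

If $\beta<\theta$, then $\operatorname{trace}(\mathcal Q)\geqslant(p_\theta-m)/s$, so (18) gives $g\geqslant c/s$. Therefore

$$\sum_{j\leqslant m}\frac s{s+h_j}=m-\operatorname{trace}(\mathcal H\mathcal Q)=\frac m{1+g}+o(I^2)\leqslant CsI^2,$$

which is (19).

Finally, (19) and the inequality between the geometric and harmonic means give

$$\Delta_\lambda(\mathcal D\mathcal A)^2=\prod_{j\leqslant n}\frac{s+h_j}{s}\geqslant\lambda^{2n}\Big(\frac n{CI^2}\Big)^n.$$

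Since $n=kI^2\min(\theta,\beta)+o(I^2)$, this proves (9). ∎
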